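# Median Correction: Planning with a Crude Low-Rank Model in Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a discounted MDP when an approximate model is free and each next-state expectation under the true dynamics is a costly query. Value iteration spends about $H=1/(1-\gamma)$ queries per digit of accuracy. Existing guarantees for doing better with a model require its error to vanish as $H$ grows. We show that a simple model need not be accurate. If it has rank $d$ and any finite KL error $\kappa$, an $\varepsilon$-optimal policy can be found with $\mathrm{poly}(d,e^\kappa,\log H)\cdot\log(H/\varepsilon)$ queries. Any total variation error below one also suffices. The state space is arbitrary, and no mixing, smoothness or realizability is assumed. We also show that deterministic algorithms need $\Omega(\min\{H,de^\kappa\})$ queries when $\kappa\ge\ln 2$.

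## 1 Introduction

Model-free methods access the true dynamics $\mathcal P$ through next-state expectations $\mathcal P\phi$. Value Iteration (VI) forms one such expectation per iteration and needs order $H\log(H/\varepsilon)$ iterations, where $H=1/(1-\gamma)$. Model-based methods plan in an approximate model $\hat{\mathcal P}$. They avoid these expectations but inherit the error of the model.

Rakhsha et al. (2024) asked whether the two resources can be combined. They count each evaluation of $\mathcal P\phi$ as a *query* and treat all other computation as free. Their algorithm MoCoVI, like the earlier OS-VI (Rakhsha et al., 2022), reaches the true value function faster than VI when the model is accurate. The a priori guarantees require a KL error of order $H^{-2}$. However, the models that are cheap to learn and to plan with are small ones, such as state abstractions and latent-variable models, and these are unlikely to be so accurate. This leads to our question: *Can a model that is small but grossly wrong remove the cost of a long horizon?*

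We show that it can. Given a model of rank $d$ with KL error $\kappa$, the Control problem can be solved with
$$O\big((1+\kappa)^2(de^{\kappa})^6\log^6(2H)\log(2H/\varepsilon)\big)$$
queries. For fixed $d$ and $\kappa$, this is an exponential improvement over VI in the horizon. The true dynamics may have infinite rank. They may also have several closed or nearly closed classes, which change with the policy and are invisible in the model. To our knowledge, no bound subpolynomial in $H$ and independent of the state space was known in this setting.

Our Median Correction procedure (Section 3) adds a weak artificial pull towards a few cell medians. This reduces planning to a low-dimensional fixed-point problem. The pull is harmless if the cells fit the unknown dynamics. If they do not fit, the solution reveals how to improve them. Median Correcting Value Iteration (MedCoVI, Section 4) alternates between these two outcomes. Its analysis rests on a new inequality: along near-optimal trajectories, the error of a good value function has total variation logarithmic in $H$. Section 5 gives the lower bound.

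## 2 Background

We consider a discounted MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a known reward $r(x,a)\in[0,1]$ and an unknown kernel $\mathcal P$. All functions are bounded and measurable. Write
$$(\mathcal P\phi)(x,a)=\int\phi(y)\,\mathcal P(\mathrm dy|x,a),\qquad (TV)(x)=\max_a\,(r+\gamma\mathcal PV)(x,a).$$
The optimal value function $V^*$ is the fixed point of $T$. Policies may depend on the history and on private randomness.

A query at $\phi$ returns a function within $\epsilon_{\rm Query}$ of $\mathcal P\phi$ in supremum norm. One query therefore gives $TV$ to the same accuracy. Operations that do not involve $\mathcal P$ are free.

### 2.1 Impact of model error

The model has *KL error at most $\kappa$* if $D_{\rm KL}(\mathcal P(\cdot|x,a)\,\|\,\hat{\mathcal P}(\cdot|x,a))\le\kappa$ for all $(x,a)$. The known contraction factor of OS-VI is $\sqrt2\gamma H\sqrt\kappa$. The factor for MoCoVI is three times this, multiplied by an approximation ratio in $[0,1]$ that depends on the run (Rakhsha et al., 2024, Theorem 2). Neither ensures convergence when $\kappa$ is constant and $H$ is large.

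A constant error can destroy all long-term predictions. Let $\hat{\mathcal P}$ be uniform on $[0,1]$. Split the interval into two sets of equal measure with rewards $0$ and $1$, and let $\mathcal P$ resample the state within its own set. Then $\kappa=\ln2$, the value computed in the model is wrong by $\gamma H/2$, and VI converges at rate exactly $\gamma$.

### 2.2 Low-rank models and escape from small sets

The *rank* of $\hat{\mathcal P}$ is the dimension of the span of the measures $\hat{\mathcal P}(\cdot|x,a)$. A model with $d$ latent states has rank at most $d$. We use the model only to obtain a distribution $\rho$ with the following property.

**Definition 1.** Let $\rho$ be a distribution on $\mathcal X$, and let $m\ge2$ and $\tau\ge1$ be integers. The MDP satisfies *$(\rho,m,\tau)$-escape* if, for every initial state, every policy and every set $B$ with $\rho(B)\le1/m$,
$$\Pr[X_1,\dots,X_\tau\in B]\le 1/2.$$

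This is a controlled version of Doeblin's condition (Doob, 1953). It rules out small traps but allows large ones, so it does not bound any mixing time. It follows from the density bound $\mathcal P(\cdot|x,a)\le C\rho$ used by Munos (2003), with $m=\lceil2C\rceil$ and $\tau=1$.

**Lemma 1.** *A model of rank $d$ determines a distribution $\rho$ with $\hat{\mathcal P}(\cdot|x,a)\le2d\rho$ for all $(x,a)$. Choose $m$ and $\tau$ as follows.*

*(a) If the KL error is at most $\kappa$, let $m=\lceil2de^{\kappa+2}\rceil$ and $\tau=\lceil\kappa+2\rceil$.*

*(b) If $|\mathcal P(B|x,a)-\hat{\mathcal P}(B|x,a)|\le1-\alpha$ for all $B,x,a$, where $\alpha>0$, let $m=\lceil4d/\alpha\rceil$ and $\tau=\lceil2/\alpha\rceil$.*

*In both cases, $\rho(B)\le1/m$ implies $\mathcal P(B|x,a)\le1-1/\tau$. In particular, $(\rho,m,\tau)$-escape holds.*

### 2.3 Fixed points in low dimension

We use the following result of Chen, Li and Yannakakis (2025).

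**Theorem 1 (Chen et al.).** *A deterministic algorithm, given oracle access to a supremum-norm contraction $\Phi:[0,1]^k\to[0,1]^k$ and $\xi\in(0,1/2]$, finds $\theta$ with $\|\Phi(\theta)-\theta\|_\infty\le\xi$ using $O(k\log(1/\xi))$ evaluations of $\Phi$.*

Their conference version has $k^2$ in place of $k$, which would add one factor of $m$ to our bounds.

## 3 Median Correction

Throughout this section we assume $(\rho,m,\tau)$-escape and $\tau\le H/2$. For larger $\tau$, VI already meets our final bound. We fix
$$\ell=\lceil\log_2(151H)\rceil,\qquad M=72\tau m\ell,\qquad N=4m^2\ell,\qquad \lambda=\frac1{3000\,\tau MN}.$$

### 3.1 Variation along near-optimal trajectories

An initial state $x_0$ and a policy $\pi$ define an occupancy measure of total mass $H$,
$$\mu(h)=\mathbb E\sum_{n\ge0}\gamma^nh(X_n,A_n,X_{n+1}).$$
Functions of fewer arguments are evaluated at $X_n$, $(X_n,A_n)$ or $(X_n,X_{n+1})$, as appropriate. Let $g(x,a)=V^*(x)-(r+\gamma\mathcal PV^*)(x,a)\ge0$ be the action gap, so that $\mu(g)=V^*(x_0)-V^\pi(x_0)$. For $\Delta>0$ define the seminorm
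$$\|h\|_\Delta=\sup\{\mu(|h|):\mu(g)\le\Delta\},$$
where the supremum is over initial states and policies. It is nondecreasing in $\Delta$ and at most $H\|h\|_\infty$. For functions of the state alone it is at least $\|h\|_\infty$.

In this seminorm, the Bellman residual controls the error without a factor of $H$.

**Lemma 2.** *If $\|V-TV\|_\Delta\le\Delta$, then $\|V-V^*\|_\infty\le\|V-TV\|_\Delta$. If $\|V-TV\|_\Delta\le\Delta/2$, the greedy policy $\pi$ computed from a query at $V$ satisfies $\|V^*-V^\pi\|_\infty\le\Delta+4H\epsilon_{\rm Query}$.*

For a bounded measurable pseudometric $D$ on $\mathcal X$, define the *local radius*
$$R_D(x)=\min\big\{s\ge0:\ \rho\{y:D(x,y)\le s\}\ge1/m\big\}.$$
A trajectory soon leaves the open ball of this radius, so the distance it travels bounds the radii it encounters.

**Lemma 3.** *Every occupancy measure satisfies $\mu(R_D)\le4\tau\mu(D)$.*

A function $u$ defines the pseudometric $D_u(x,y)=|u(x)-u(y)|$. Thus $\mu(D_u)$ is the expected discounted total variation of $u$ along a trajectory.

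**Proposition 1.** *For every $V$ and every $\Delta>0$,*
$$\|D_{V-V^*}\|_\Delta\le M\big(\|V-V^*\|_\infty+\|V-TV\|_\Delta+\Delta\big).$$

This should be compared with the total variance argument of Azar et al. (2013). That argument bounds squared increments, and so yields a factor $\sqrt H$ for absolute increments. Under the escape condition, $\sqrt H$ is replaced by $M=O(\tau m\log 2H)$.

### 3.2 The corrected equation

Suppose we hold $V$ and $\Delta$ such that
$$b:=V-TV\quad\text{satisfies}\quad\|b\|_\Delta\le\Delta/2.\tag{1}$$
We seek a correction $f$ for which $V+f$ satisfies (1) at scale $\Delta/2$. Put $\eta=\Delta/(30H)$, and let $D$ be a known pseudometric.

**Cells.** While some state is unassigned, choose an unassigned $z_i$ whose radius $R_D(z_i)$ is within $\eta$ of the infimum over unassigned states. Assign to cell $i$ every unassigned $x$ with $D(x,z_i)\le R_D(x)+R_D(z_i)$. This is the density net construction of Chan et al. (2006).

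The balls $B_i=\{y:D(z_i,y)\le R_D(z_i)\}$ are disjoint and have mass at least $1/m$. Hence there are at most $m$ cells. Writing $i(x)$ for the cell of $x$, the triangle inequality gives
$$D(x,y)\le3R_D(x)+2\eta\qquad\text{for all }y\in B_{i(x)}.\tag{2}$$

Let $(\Gamma f)(x)$ be the smallest median of $f$ under $\rho(\cdot\,|B_{i(x)})$. The map $\Gamma$ is monotone and commutes with adding constants, so it is nonexpansive in supremum norm.

**The equation.** For $t\in[0,1]$, let $f_t$ solve
$$(V+f)-T(V+f)=(1-t)\,b+\lambda(\Gamma f-f).\tag{3}$$
The parameter $t$ is the fraction of the residual that we try to remove. The last term pulls $f$ towards its cell medians. It plays the role of an artificial regeneration (cf. Athreya and Ney, 1978).

Equation (3) can be rewritten as
$$f=\frac{T(V+f)-V+(1-t)b+\lambda\Gamma f}{1+\lambda}.\tag{4}$$
The right side is a contraction with factor $(\gamma+\lambda)/(1+\lambda)$. Therefore $f_t$ exists and is unique, $f_0=0$, and
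$$\|f_t-f_{t'}\|_\infty\le H|t-t'|\,\|b\|_\infty\le H\Delta|t-t'|/2.\tag{5}$$

Iterating (4) directly is slow. With the medians held fixed, however, the contraction factor improves to $\gamma/(1+\lambda)$. The medians themselves can then be found with Theorem 1.

**Lemma 4.** *Assume (1) and $\epsilon_{\rm Query}\le\eta/(16H)$. For any $t\in[0,1]$, a function $\tilde f_t$ with $\|\tilde f_t-f_t\|_\infty\le\eta$ can be computed with $O(m\ell^2/\lambda)$ queries.*

**The test.** We say that $f$ *passes* if $\|f\|_\infty\le2\Delta$ and
$$(\rho\otimes\rho)\big\{(y,y'):|f(y)-f(y')|>D(y,y')+7\eta\big\}\le\frac1{4m^2}.\tag{6}$$
This test needs no queries. It ignores small sets of states, although such sets can control the traffic between large classes. The next lemma nevertheless gives a bound at every state. This is the reason for using medians in place of means.

**Lemma 5.** *If $f$ satisfies (6), then $|f-\Gamma f|\le4R_{D+D_f}+9\eta$ everywhere.*

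Together with Section 3.1, this shows that the pull is harmless whenever the test is passed.

**Proposition 2.** *Assume (1) and $\|D\|_\Delta\le13NM\Delta$. Suppose that $f$ passes and $\|f-f_t\|_\infty\le\eta$. Then $b'=(V+f)-T(V+f)$ and $f$ satisfy*
$$\|b'-(1-t)b\|_\Delta\le\frac\Delta4,\qquad \|D_f\|_\Delta\le\frac{13}2M\Delta,\qquad \|f\|_\infty\le\frac54\Delta.$$

If the test is passed at $t=1$, the first inequality lets us halve $\Delta$. If it is passed only at a smaller $t$, the second lets us incorporate $f$ into the pseudometric at a bounded cost.

## 4 Median Correcting Value Iteration

MedCoVI first tries the full correction. If this fails the test, it finds a partial correction that barely passes and uses it to enlarge the pseudometric. As in MoCoVI, earlier solutions supply the features for later corrections.

**Algorithm 1: MedCoVI$(\rho,m,\tau,\varepsilon)$**

1. Set $V\gets0$, $\Delta\gets2H$ and $D\gets0$.
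2. While $\Delta>\varepsilon/2$:
   - Set $\eta=\Delta/(30H)$, build the cells from $D$, and compute $\tilde f_1$.
   - If $\tilde f_1$ passes, set $V\gets V+\tilde f_1$, $\Delta\gets\Delta/2$ and $D\gets0$.
   - Otherwise, note that $\tilde f_0:=0$ passes. Bisect $[0,1]$ to find $t<t'\le t+1/(30H^2)$ such that $\tilde f_t$ passes and $\tilde f_{t'}$ fails. Set $D\gets\max\{D,2D_{\tilde f_t}\}$.
3. Return $V$ and the greedy policy $\pi$ computed from a query at $V$.

If $\tau>H/2$, we run VI instead.

**Theorem 2.** *Assume $(\rho,m,\tau)$-escape. Let $0<\varepsilon\le1$ and $\varepsilon\ge1000H^2\epsilon_{\rm Query}$. MedCoVI returns $V$ and $\pi$ with $\|V-V^*\|_\infty\le\varepsilon$ and $\|V^*-V^\pi\|_\infty\le\varepsilon$ after*
$$O\big(\tau^2m^6\log^6(2H)\log(2H/\varepsilon)\big)$$
*queries. The implied constant is absolute.*

Lemma 1 turns this into a statement about models.

**Corollary 1.** *Let $\varepsilon$ be as in Theorem 2, and let a model of rank $d$ be given. Up to the factor $\log^6(2H)\log(2H/\varepsilon)$, the number of queries needed for an $\varepsilon$-optimal policy is*

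- *$O((1+\kappa)^2d^6e^{6\kappa})$ if the KL error is at most $\kappa$;*
- *$O(d^6\alpha^{-8})$ if the total variation error is at most $1-\alpha$.*

The model error affects the number of queries but not the attainable accuracy. The only error floor is $O(H^2\epsilon_{\rm Query})$, the same order as in the policy-loss bound of approximate VI (Munos, 2007).

The rank restriction is needed only for the uncertain part of the dynamics.

**Corollary 2.** *Consider a finite MDP with exact queries. Suppose that*
$$\mathcal P(\cdot|x,a)=K(\cdot|x,a)+p(x,a)\,\mathcal P'(\cdot|x,a),$$
*where $K$ is an arbitrary known substochastic kernel, $p=1-K\mathbf 1$, and $\mathcal P'$ is an unknown kernel. If the rank-$d$ model approximates $\mathcal P'$ as in Corollary 1, the same bounds hold.*

The closest results concern other ways of accelerating VI. Without structural assumptions, methods whose iterates stay in the span of past Bellman residuals need order $H$ iterations (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). Jin et al. (2025) reduce the number of queries to $\tilde O(H/L)$ at the price of $\tilde O(L^2)$ samples per state-action pair. Rust (1997) uses bounded Lipschitz densities and a random grid of size polynomial in $H/\varepsilon$. Theorem 1, applied directly to $T$, gives $O(|\mathcal X|\log(H/\varepsilon))$ queries. Theorem 2 replaces the number of states by a quantity determined by the model.

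For policy evaluation, a weak dependence on $H$ is expected from the theory of Krylov methods for operators with few outlying eigenvalues (Campbell et al., 1996). Control is harder because the slow modes change with the policy. For example, deflated VI removes several modes in policy evaluation but only one in control (Lee et al., 2025).

Grouping states according to the current iterates goes back to Bertsekas and Castañon (1989). The pattern of either solving a problem or stretching a metric is familiar from rescaling algorithms for linear programming (Dunagan and Vempala, 2008).

## 5 Lower Bound

The dependence on the model cannot be removed. The proof applies the resisting-oracle method of Nemirovski and Yudin (1983) to a chain of layers.

**Theorem 3.** *For every integer $1\le L\le H/2$, there is a family of single-action MDPs with a common state space and reward such that every deterministic algorithm making fewer than $L$ exact queries has $\|V-V^*\|_\infty\ge H/4$ on some member. Moreover:*

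*(a) If $L<d\lfloor e^\kappa/2\rfloor$, one model of rank at most $d$ has KL error at most $\kappa$ for every member.*

*(b) If $L<\tau\lfloor m/4\rfloor$, every member satisfies $(\rho,m,\tau)$-escape with the same $\rho$.*

For $\kappa\ge\ln2$, the deterministic query complexity of computing $V^*$ with a rank-$d$ model therefore lies between $\min\{H,de^\kappa\}$ and $\min\{H,(de^\kappa)^6\}$, up to constant and logarithmic factors.

## 6 Conclusion

A model of fixed rank and fixed error, however large in KL, makes the query cost of optimal control polylogarithmic in the horizon. The governing quantity is $de^\kappa$, up to a polynomial.

Several limitations remain. We have not determined the exact exponent, and our lower bound covers only deterministic algorithms. Our bounds count queries only: the search in Theorem 1 is not known to run in time polynomial in $m$, and our constants are not practical. We also leave open whether MoCoVI itself has a similar guarantee, and whether knowledge of $\rho$ can be dispensed with.

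## A List of appendices

- Appendix B derives the escape condition from a model.
- Appendix C proves the variation bounds.
- Appendix D analyzes the corrected equation.
- Appendix E proves the main theorem and Corollary 2.
- Appendix F proves the lower bound.

## B Proofs for Section 2

**Proof of Lemma 1.** We use a barycentric spanner (Awerbuch and Kleinberg, 2008). The rows $\hat{\mathcal P}(\cdot|x,a)$ form a bounded spanning subset of a $d$-dimensional space. Fix a basis, and choose $d$ rows whose absolute determinant is at least half the supremum over all choices. By Cramer's rule, every row is a combination of these with coefficients in $[-2,2]$. Their average $\rho$ therefore satisfies $\hat{\mathcal P}(\cdot|x,a)\le2d\rho$.

Let $\rho(B)\le1/m$, and put $p=\mathcal P(B|x,a)$ and $q=\hat{\mathcal P}(B|x,a)\le2d/m$.

In case (a), $q\le e^{-\kappa-2}$. Data processing gives $\kappa\ge p\ln(1/q)-\ln2$. Hence $p\le(\kappa+1)/(\kappa+2)\le1-1/\tau$.

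In case (b), $p\le1-\alpha+q\le1-\alpha/2\le1-1/\tau$.

Escape follows because $(1-1/\tau)^\tau\le1/2$. ∎

## C Proofs for Section 3.1

Given $V$, write $u=V-V^*$, $b=V-TV$, and $\sigma(x,a)=TV(x)-(r+\gamma\mathcal PV)(x,a)\ge0$. The definitions give
$$u-\gamma\mathcal Pu=b+\sigma-g.\tag{7}$$

**Proof of Lemma 2.** Every occupancy measure satisfies
$$\mu(|h|)\le\|h\|_\Delta\max\{1,\mu(g)/\Delta\}.\tag{8}$$
Indeed, if $\mu(g)>\Delta$, follow the given policy with probability $\Delta/\mu(g)$ and an optimal policy otherwise. The resulting occupancy measure has total gap $\Delta$ and dominates $\Delta\mu/\mu(g)$.

Integrating (7) and telescoping gives
$$u(x_0)=\mu(b)+\mu(\sigma)-\mu(g).\tag{9}$$
An optimal policy has $\mu(g)=0$, so $u(x_0)\ge-\|b\|_\Delta$. An exactly greedy policy has $\mu(\sigma)=0$. For it, (8) and $\|b\|_\Delta\le\Delta$ give
$$u(x_0)\le\max\{\|b\|_\Delta,\mu(g)\}-\mu(g)\le\|b\|_\Delta.$$
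This proves the first claim.

The policy computed from a query has $\sigma\le2\epsilon_{\rm Query}$ at its chosen actions. If $\|b\|_\Delta\le\Delta/2$, then (8) and (9) give
$$\mu(g)\le\tfrac12\max\{\Delta,\mu(g)\}+2H\epsilon_{\rm Query}+\tfrac12\Delta.$$
Hence $\mu(g)\le\Delta+4H\epsilon_{\rm Query}$. ∎

**Proof of Lemma 3.** By minimality of $R_D(x)$, the open ball $\{y:D(x,y)<R_D(x)\}$ has mass at most $1/m$. Condition on the history up to $X_n$. With probability at least $1/2$, one of the next $\tau$ states lies outside the open ball around $X_n$. The triangle inequality then gives
$$\mathbb E\,R_D(X_n)\le2\sum_{j=0}^{\tau-1}\mathbb E\,D(X_{n+j},X_{n+j+1}).$$
Multiply by $\gamma^n$ and sum over $n$. Since $\gamma^j\ge1-j/H\ge1/2$ for $j<\tau$, the right side sums to at most $4\tau\mu(D)$. ∎

**Proof of Proposition 1.** Let $U=\|u\|_\infty$, which we may assume is positive, and let $c=|b|+g$. It suffices to show that every occupancy measure satisfies
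$$\mu(D_u)\le M(U+\mu(c)).\tag{10}$$
By (7), $\mathcal Pu-u\le c+U/H$.

*A convex test function.* For real $v$, define
$$R(v)=\min\big\{s\ge0:\rho\{z:|u(z)-v|\le s\}\ge1/m\big\}.$$
This function is $1$-Lipschitz, and $R(u(x))=R_{D_u}(x)$. Choose $F$ on $[-U,U]$ with
$$F''(v)=\frac1{R(v)+U/H},\qquad F'(U)=0.$$
A set of mass at least $1/m$ has $|u(z)-v|\le R(v)$. Therefore
$$F''(v)\le m\int\frac{\rho(\mathrm dz)}{|u(z)-v|+U/H}.$$
Integrating over $v$ gives $\int_{-U}^UF''\le2m\ln(1+2H)\le I$, where $I:=2m\ell$. Hence $-I\le F'\le0$, and the range of $F$ has length at most $2UI$.

*One step.* Put $W(x,y)=R_{D_u}(x)+D_u(x,y)+U/H$. Between $u(x)$ and $u(y)$ we have $F''\ge1/W(x,y)$. Taylor's theorem gives
$$F(u(y))-F(u(x))\ge F'(u(x))\,(u(y)-u(x))+\frac{D_u(x,y)^2}{2W(x,y)}.\tag{11}$$

*Summation.* Integrate (11) against $\mu$. The left side becomes
$$(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E\big[F(u(X_{n+1}))-F(u(X_0))\big]\le2UI.$$
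Given $(x,a)$, the first term on the right has mean $F'(u)(\mathcal Pu-u)\ge-I(c+U/H)$. Consequently,
$$\mu(D_u^2/W)\le6I\,(U+\mu(c)).$$

If $\mu(D_u)\le U$, then (10) is immediate. Otherwise, Lemma 3 gives
$$\mu(W)\le(4\tau+1)\mu(D_u)+U\le6\tau\mu(D_u).$$
By the Cauchy–Schwarz inequality,
$$\mu(D_u)^2\le\mu(D_u^2/W)\,\mu(W)\le36\tau I\,(U+\mu(c))\,\mu(D_u).$$
Since $36\tau I=M$, this proves (10). ∎

## D Proofs for Section 3.2

We first extend Theorem 1 to inexact evaluations.

**Lemma 6.** *Let $\Phi$ be a supremum-norm contraction of $[-S,S]^k$ with known factor $q<1$. Suppose it can be evaluated with error at most $\xi\le S$. Then $O(k\log(2S/\xi))$ evaluations suffice to find $\theta$ with $\|\Phi(\theta)-\theta\|_\infty\le2\xi$.*

**Proof.** Run the algorithm of Theorem 1 on the rescaled cube, adjusting each evaluation before passing it on. We maintain that the adjusted answers $y^j$ at the points $\theta^j$ lie in the cube, form $q$-Lipschitz data, and satisfy $\|y^j-\Phi(\theta^j)\|_\infty\le\xi$.

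At a new point $\theta$, fix a coordinate $i$. Consider the interval $[-S,S]$ and the intervals with centers $y_i^j$ and radii $q\|\theta-\theta^j\|_\infty$. They intersect pairwise, and each meets $J=[\Phi_i(\theta)-\xi,\Phi_i(\theta)+\xi]$. Their common intersection is therefore an interval that meets $J$. Project the observed value onto it. The observed value lies in $J$, so its projection does too. The invariant is preserved.

When the algorithm stops, evaluate its output $\theta$ in the same way, obtaining $y$. All the adjusted answers extend to a $q$-contraction of the cube, by coordinatewise Lipschitz extension (McShane, 1934) followed by clipping. The run is a valid run on this contraction, so $\|y-\theta\|_\infty\le\xi$. Together with $\|y-\Phi(\theta)\|_\infty\le\xi$, this proves the claim. ∎

**Proof of Lemma 4.** Let $k\le m$ be the number of cells, and put
$$\zeta=\lambda+1-\gamma\in[1/H,2],\qquad\xi=\frac{\eta}{4H\zeta}.$$

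*The reduced map.* For $\theta\in\mathbb R^k$, let $f^\theta$ solve (4) with $\Gamma f$ replaced by the fixed function $x\mapsto\theta_{i(x)}$. This equation has contraction factor $\gamma/(1+\lambda)$, and
$$\|f^\theta-f^{\theta'}\|_\infty\le\frac\lambda\zeta\|\theta-\theta'\|_\infty,\qquad \|f^\theta\|_\infty\le\frac{\|b\|_\infty+\lambda\|\theta\|_\infty}\zeta.$$
In particular, $\|\theta\|_\infty\le H\Delta$ implies $\|f^\theta\|_\infty\le H\Delta$.

Let $\Phi(\theta)$ be the vector of cell medians of $f^\theta$. Then $\Phi$ is a contraction of $[-H\Delta,H\Delta]^k$ with factor $\lambda/\zeta=1-1/(H\zeta)$. Its fixed point $\theta^*$ satisfies $f^{\theta^*}=f_t$.

*Evaluation.* Approximate $f^\theta$ by iterating its equation from zero. Each step uses one query. Including the error in $b$, each step errs by at most $2\epsilon_{\rm Query}/(1+\lambda)$. After $j$ steps the error is at most
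$$(1+\lambda)^{-j}H\Delta+2\epsilon_{\rm Query}/\zeta.$$
The second term is at most $\xi/2$, and $H\Delta/\xi\le240H^3$. Thus $O(\ell/\lambda)$ queries give $f^\theta$, and hence $\Phi(\theta)$, to accuracy $\xi$.

*Search.* Lemma 6 uses $O(m\ell)$ evaluations and returns $\theta$ with
$$\|\theta-\theta^*\|_\infty\le2\xi H\zeta=\eta/2.$$
The computed approximation of $f^\theta$ is within $\eta/2+\xi\le\eta$ of $f_t$. ∎

**Proof of Lemma 5.** Call $y$ *good* if
$$\rho\{y':|f(y)-f(y')|>D(y,y')+7\eta\}<1/(2m).$$
By (6) and Markov's inequality, the states that are not good have mass at most $1/(2m)$.

Fix any $x$, and put $s=R_{D+D_f}(x)$. The closed $(D+D_f)$-ball of radius $s$ around $x$ has mass at least $1/m$. It therefore contains a good state $y$, and
$$D(x,y)+|f(x)-f(y)|\le s.$$

Since $\rho(B_{i(x)})\ge1/m$, more than half of the mass of $B_{i(x)}$ consists of states $y'$ with
$$|f(y')-f(y)|\le D(y,y')+7\eta\le D(x,y)+3R_D(x)+9\eta,$$
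where the second inequality uses (2). An interval carrying more than half of a distribution contains all its medians. Hence $|\Gamma f(x)-f(y)|\le D(x,y)+3R_D(x)+9\eta$.

Combining these bounds and using $R_D(x)\le s$ gives $|\Gamma f(x)-f(x)|\le4s+9\eta$. ∎

**Proof of Proposition 2.** Let $E=\|b'-(1-t)b\|_\Delta$, which is finite. We bound $E$ and $\|D_f\|_\Delta$ in terms of each other.

Both $T$ and $\Gamma$ are nonexpansive, and $\|f-f_t\|_\infty\le\eta$. Equation (3), Lemma 5 and $\lambda\le1/11$ give
$$|b'-(1-t)b|\le\lambda|\Gamma f-f|+2\lambda\eta+2\eta\le4\lambda R_{D+D_f}+3\eta.$$
By Lemma 3 and $3H\eta=\Delta/10$,
$$E\le16\lambda\tau\big(\|D\|_\Delta+\|D_f\|_\Delta\big)+\Delta/10.\tag{12}$$

By Lemma 2, $\|V-V^*\|_\infty\le\Delta/2$. Since $f$ passes, $\|V+f-V^*\|_\infty\le5\Delta/2$. Also $\|b'\|_\Delta\le\Delta/2+E$. Apply Proposition 1 to $V$ and to $V+f$, and use $D_f\le D_{V-V^*}+D_{V+f-V^*}$:
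$$\|D_f\|_\Delta\le2M\Delta+M(4\Delta+E)=M(6\Delta+E).\tag{13}$$

Substitute (13), the bound on $\|D\|_\Delta$ and the value of $\lambda$ into (12):
$$E\le\frac{16}{3000N}\big((13N+6)\Delta+E\big)+\frac\Delta{10}\le0.21\Delta+0.01E.$$
Thus $E\le\Delta/4$, and (13) gives the second claim.

Finally, $\|b'\|_\Delta\le3\Delta/4$, so Lemma 2 gives $\|V+f-V^*\|_\infty\le3\Delta/4$. Hence $\|f\|_\infty\le5\Delta/4$. ∎

## E Proofs for Section 4

**Proof of Theorem 2.** Suppose first that $\tau>H/2$. After $j$ steps, VI has error at most $\gamma^jH+H\epsilon_{\rm Query}$. This is at most $\varepsilon/(4H)$ for some $j=O(\tau\log(2H/\varepsilon))$. The greedy policy then loses at most $2H(\varepsilon/(4H)+\epsilon_{\rm Query})\le\varepsilon$.

Now let $\tau\le H/2$. A *phase* consists of the iterations that share a value of $\Delta$. Every phase has $\Delta>\varepsilon/2$, so
$$\epsilon_{\rm Query}\le\frac{\Delta}{500H^2}\le\frac{\eta}{16H},$$
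as Lemma 4 requires. Condition (1) holds initially, because $\|T0\|_\infty\le1$ and $\Delta=2H$.

*Each phase is short.* Consider a phase in which (1) holds. We show by induction that, after $j$ updates of $D$,
$$D\le5\Delta,\qquad\|D\|_\Delta\le13jM\Delta,\qquad\iint\log_2(1+D/\eta)\,\mathrm d\rho\,\mathrm d\rho\ge\frac j{4m^2}.\tag{14}$$
This is clear for $j=0$. The first inequality bounds the integral by $\log_2(1+150H)\le\ell$. Hence (14) implies $j\le N$, and the hypothesis on $D$ in Proposition 2 holds.

Suppose another update occurs, with $f=\tilde f_t$ passing and $f'=\tilde f_{t'}$ failing. Proposition 2 gives $2D_f\le5\Delta$ and $\|2D_f\|_\Delta\le13M\Delta$. This preserves the first two parts of (14).

By (5) and Lemma 4, $\|f-f'\|_\infty\le3\eta$. Therefore $\|f'\|_\infty\le5\Delta/4+3\eta<2\Delta$, so $f'$ must violate (6). On a set of pairs of mass greater than $1/(4m^2)$, we then have
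$$D_f\ge D_{f'}-6\eta>D+\eta.$$
The update at least doubles $D+\eta$ on this set and decreases it nowhere. This preserves the third part of (14).

*Each phase halves the error.* After at most $N$ updates, $\tilde f_1$ passes. Proposition 2 with $t=1$ gives $\|b'\|_{\Delta/2}\le\|b'\|_\Delta\le\Delta/4$. This is (1) for the next phase.

At termination, (1) holds with $\Delta\le\varepsilon/2$. Lemma 2 gives both accuracy guarantees.

*Query count.* There are $O(\log(2H/\varepsilon))$ phases, each with at most $N+1$ iterations. An iteration invokes Lemma 4 $O(\ell)$ times. A phase therefore costs
$$O(N\cdot\ell\cdot m\ell^2/\lambda)=O(\tau^2m^6\ell^6)$$
queries. ∎

**Proof of Corollary 2.** To compute $V$, MedCoVI accesses the MDP only through its Bellman operator. We apply it to an auxiliary MDP obtained by operator splitting, as in Rakhsha et al. (2022).

The actions of the auxiliary MDP are the deterministic stationary policies $\pi$ of the original one. Its rewards and transitions are
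$$\bar r^\pi=(I-\gamma K^\pi)^{-1}r^\pi\in[0,H],\qquad Q^\pi=(I-\gamma K^\pi)^{-1}(\mathcal P^\pi-K^\pi),$$
where $I$ is the identity matrix. Since $(\mathcal P^\pi-K^\pi)\mathbf1\le(I-\gamma K^\pi)\mathbf1$, each row of $Q^\pi$ is a nonnegative combination of rows of $\mathcal P'$ with total weight at most one. Send the missing mass to a new absorbing state $\partial$ with zero reward.

Let $\rho,m,\tau$ be given by Lemma 1 for $\mathcal P'$, and put $\bar\rho=(\rho+\delta_\partial)/2$. A set with $\bar\rho(B)\le1/(2m)$ excludes $\partial$ and has $\rho(B)\le1/m$. Hence $Q^\pi(B|x)\le1-1/\tau$, and the auxiliary MDP satisfies $(\bar\rho,2m,\tau)$-escape.

If $V(\partial)=0$, the auxiliary Bellman backup of $V$ is, on $\mathcal X$, the unique solution $W$ of
$$W=\max_a\big[r+\gamma(\mathcal PV-KV)+\gamma KW\big].$$
Computing it takes one query. A general $V$ reduces to this case by subtracting a constant. The equation also shows that $V^*$, extended by zero at $\partial$, is the auxiliary optimal value function.

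Divide the rewards by $H$ and apply Theorem 2 with accuracy $\varepsilon/(2H^2)$. This gives $V^*$ to accuracy $\varepsilon/(2H)$, so the greedy policy in the original MDP is $\varepsilon$-optimal. ∎

## F Proofs for Section 5

**Proof of Theorem 3.** Let $\mathcal X=\{0,\dots,L\}\times[0,1]$. A member of the family is given by functions $s_0,\dots,s_L:[0,1]\to\{\pm1\}$ with integral zero, where $s_0$ is fixed.

Put $j^-=\max\{j-1,0\}$. From $(j,v)$, the next state is uniform on $\{j^-\}\times\{v':s_{j^-}(v')=s_j(v)\}$. The reward is one on $\{0\}\times\{s_0=1\}$ and zero elsewhere. Then $V^*(j,v)=\gamma^jH\,\mathbf1\{s_j(v)=1\}$, and
$$(\mathcal P\phi)(j,v)=\int\phi(j^-,v')\,\mathrm dv'+s_j(v)\int s_{j^-}(v')\,\phi(j^-,v')\,\mathrm dv'.\tag{15}$$

We may assume that the algorithm makes exactly $L-1$ queries. On receiving the $k$-th query $\phi_k$, choose a sign function $s_k$ orthogonal to $1,\phi_1(k,\cdot),\dots,\phi_k(k,\cdot)$. Such a function exists for any finite set of integrable functions (Hobby and Rice, 1965). Answer with (15) on the layers $j\le k$, and with only its first term on the layers $j>k$.

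These answers are exact, because for $j>k$ the function $s_{j-1}$ is chosen orthogonal to $\phi_k(j-1,\cdot)$. No answer involves $s_L$. The choices $s_L$ and $-s_L$ therefore produce the same output, while their values on layer $L$ differ by $\gamma^LH\ge H/2$. The error is at least $H/4$ for one of them.

For (a), split the $L+1$ layers into at most $d$ groups of at most $\lfloor e^\kappa/2\rfloor$ layers each. Let $\hat{\mathcal P}(\cdot|j,v)$ be uniform on the group containing layer $j^-$. This model has rank at most $d$. The density of $\mathcal P$ with respect to it is at most $e^\kappa$, so the KL error is at most $\kappa$.

For (b), let $\rho$ be uniform on the layers whose index is a multiple of $\tau$. There are at most $m/4$ such layers. From any state, the chain is in one of them at some fixed time in $\{1,\dots,\tau\}$, and its law at that time is uniform on half of the layer. This law is at most $(m/2)\rho$. It therefore gives probability at most $1/2$ to every set with $\rho(B)\le1/m$. ∎
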